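\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[The sharp step size of the implicit proximal point algorithm]
{The Sharp Step Size of the Stochastic Implicit Proximal Point Algorithm for Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how large a step the implicit proximal point algorithm with SVRG variance reduction tolerates on strongly-convex-strongly-concave problems. Suppose that the $N$ components are $L$-smooth with condition number $\kappa$, that the two players are updated jointly, and that the inner loop has geometric length with mean $m$. We prove that the threshold for mean-square convergence is, up to absolute constants,
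\[
\alpha L=\max\{\kappa^{-1/2},(\kappa m^2)^{-1/5}\}.
\]
The optimally tuned complexity has exact order $N+\sqrt N\kappa+\min\{\kappa^{3/2},N^{2/5}\kappa^{6/5}\}$. The previous guarantees for this method were $\alpha L\approx\kappa^{-1}$ and $N+\kappa^2$. The convergence theorem allows nonsmooth regularizers, treated by splitting, and batches drawn with or without replacement. If the inner loop has fixed length, or if the players are updated alternately, the complexity is at least of order $N+\min\{\kappa^2,N\kappa\}$. Randomizing the loop length alone therefore gives a polynomial speedup.
\end{abstract}
\keywords{minimax problem; stochastic proximal point method; variance reduction; step size; lower bound}
\maketitle

\section{Introduction}

\subsection{Problem setting}
Implicit stochastic updates cost more than explicit ones, and they are used because they are expected to tolerate larger steps. We examine this expectation for the minimax problem
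\begin{equation}\label{problem}
\begin{aligned}
&\min_{x}\max_{y}\quad \varphi(x)+f(x,y)-\psi(y),\qquad f=\frac1N\sum_{i=1}^Nf_i,\\
&\text{subject to}\quad Ax+By+c=0.
\end{aligned}
\end{equation}
Here $x,y$ range over Euclidean spaces and $\varphi,\psi$ are proper, closed and convex. Each $f_i$ is $\mu$-strongly convex in $x$, is $\mu$-strongly concave in $y$, and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

Zhu, Wang and Dai \cite{ZWD} proposed an implicit method with SVRG corrections for \eqref{problem}, and reported that it is robust to the choice of the step size. Their method updates the players one after the other and has an inner loop of fixed length. This suggests a question. \emph{How large a step does an implicit SVRG update tolerate on a minimax problem, and does the answer depend on these two design choices?}

Equations that involve only one player can be absorbed into $\varphi$ or $\psi$. We assume that all equations are of this kind until Section \ref{sec:coupling}, which treats coupling equations.

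\subsection{Applications}
\subsubsection{Linear regression}
After scaling, the regression model tested in \cite[Section 6.2]{ZWD} has the components
\begin{equation}\label{regression}
f_i(x,y)=\frac\mu2\|x\|^2+y^\top K_ix-\frac\mu2\|y\|^2 .
\end{equation}
All our lower bounds use instances of this form, with at most two variables per player.

\subsubsection{Policy evaluation}
Minimizing the regularized projected Bellman error leads to a quadratic instance of \eqref{problem} with low-rank component data. A jointly implicit step then costs about as much as a component gradient \cite{Luo}, so counting component operations is a fair measure of work.

\subsection{Related work}
We omit the factor $\log(1/\varepsilon)$ from complexity bounds. For saddle-point problems, Balamurugan and Bach \cite{BB} proved the bound $N+\kappa^2$ for explicit SVRG and SAGA. With an outer acceleration loop they obtained $N+\sqrt N\kappa$ up to a logarithm. The bound $N+\sqrt N\kappa$ is also attained by Point-SAGA \cite{Defazio,Luo}, which stores $N$ vectors, and by the methods of Alacaoglu and Malitsky \cite{AM}, which combine an extragradient-type step with a pull toward the reference point.

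Implicit SVRG was introduced for minimization in \cite{MSU,KJ,TASV} and studied further in \cite{GR}. The closest work to ours is that of Sadiev, Condat and Richt\'arik \cite{SCR}, who analyze the loopless version, L-SVRP, for monotone inclusions with similarity constant $\delta$. Their Theorem 3 needs no Lipschitz assumption, but it gives a contraction only if $\alpha\delta^2<\mu(1+\alpha\mu)$. On our class this means $\alpha L=O(\kappa^{-1})$ and complexity $N+\kappa^2$, the same as for explicit SVRG. We know of no better guarantee for this method on minimax problems. Random inner loops \cite{LJ,KHR} are usually presented as a simplification with similar guarantees; see, for example, \cite[Section 2.2]{AM}.

For coupling equations, optimality conditions and algorithms are given in \cite{DWZ}. Tsaknakis, Hong and Zhang \cite{THZ} showed that such problems are NP-hard in general, even under strong convexity and concavity.

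Our convergence proof uses four known ideas: the energy identity behind Point-SAGA \cite{Defazio}, averaging over a geometric time \cite{LJ}, Douglas--Rachford splitting \cite{LM}, and the control of a sample-dependent quantity by stability \cite{BE}.

\subsection{Contributions}
Let $m$ be the mean length of the inner loop, and set
\begin{equation}\label{astar}
a_*=\max\{\kappa^{-1/2},\,(\kappa m^2)^{-1/5}\}.
\end{equation}

Firstly, we prove that the jointly implicit method with a geometric inner loop converges linearly whenever $\alpha L\le a_*/11$ (Theorem \ref{thm:upper}). The variance created by the SVRG correction cancels against the dissipation of the implicit step, and only a term of third order in $\alpha$ remains.

Secondly, we prove that this method can diverge whenever $\alpha L\ge Ca_*$ (Theorem \ref{thm:lower}). Its optimally tuned complexity has exact order (Corollary \ref{cor:cost})
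\[
\begin{cases}
N+\sqrt N\kappa, & \kappa\le N,\\
\kappa^{3/2}, & N\le\kappa\le N^{4/3},\\
N^{2/5}\kappa^{6/5}, & \kappa\ge N^{4/3}.
\end{cases}
\]
For $\kappa=O(N)$ it thus matches the accelerated methods above without a table, an extragradient step or a momentum term. For larger $\kappa$ it cannot match them.

Thirdly, we show that both design choices matter. With a fixed inner loop, or with alternating updates, the complexity is at least of order $N+\min\{\kappa^2,N\kappa\}$ (Corollary \ref{cor:variants}). At $\kappa=N$, either change raises it from $N^{3/2}$ to at least $N^2$.

Finally, for smooth problems we extend the convergence theorem to coupling equations under a sharp condition on $(A,B)$ and $\kappa$ (Proposition \ref{prop:coupling}).

All results concern constant steps, exact subproblem solutions and the last iterate as reference point. As in \cite{ZWD}, convergence is measured in mean square. Sharpness is proved for batch size one.

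\subsection{Organization}
Section \ref{sec:method} states the assumptions and the algorithms. Section \ref{sec:step} estimates one implicit step, and Section \ref{sec:conv} proves convergence. Section \ref{sec:sharp} gives the matching lower bounds. Section \ref{sec:variants} treats fixed loops and alternating updates, and Section \ref{sec:coupling} treats coupling equations.

\subsection{Preliminaries}
For a maximal monotone operator $T$, let $J_T=(I+T)^{-1}$. Both $J_T$ and $I-J_T$ are defined everywhere and nonexpansive \cite{BC}. For a random vector, $\Var X=\E\|X-\E X\|^2$. The constants in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ are absolute, and $C$ is a sufficiently large absolute constant. The imaginary unit is $\ii$. For a step size $\alpha$ and a mean loop length $m\ge1$ we write
\[
a=\alpha L,\qquad \gamma=\alpha\mu=a/\kappa,\qquad p=1/m,\qquad q=1-p .
\]
A random integer $M$ is \emph{geometric with mean $m$} if $\Pr[M=k]=pq^{k-1}$ for $k\ge1$. For any sequence $(c_k)$ of at most polynomial growth, shifting the summation index gives
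\begin{equation}\label{geom}
\E c_{M-1}=pc_0+q\,\E c_M,\qquad m\,\E(c_M-c_{M-1})=\E c_M-c_0 .
\end{equation}

\section{The Stochastic Implicit Proximal Point Method}\label{sec:method}

\subsection{Assumption}
Put $z=(x,y)$, $F_i=(\nabla_xf_i,-\nabla_yf_i)$, $F=\frac1N\sum_iF_i$ and $T=\partial\varphi\times\partial\psi$. The convergence analysis uses only the following properties.

\begin{assump}\label{ass}
Each $F_i$ is $\mu$-strongly monotone and $L$-Lipschitz, and $T$ is maximal monotone.
\end{assump}

Let $z^*$ be the unique zero of $F+T$, and let $t^*=-F(z^*)$.

\subsection{Bound of variance}
Let $\cS$ be a uniformly drawn $b$-tuple of indices. Set $F_\cS=\frac1b\sum_{i\in\cS}F_i$ and $\Delta_\cS=F_\cS-F$. We fix $\delta\in(0,L]$ such that
\begin{equation}\label{delta}
\E\|\Delta_\cS(z)-\Delta_\cS(z')\|^2\le\delta^2\|z-z'\|^2\qquad\text{for all }z,z'.
\end{equation}
By the formula for the variance of a sample mean, \eqref{delta} holds whenever $\delta^2\ge\tau L^2/b$. Here $\tau=1$ with replacement and $\tau=(N-b)/(N-1)$ without replacement.

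\subsection{Algorithm framework}

\begin{alg}\label{alg}
Choose $\alpha>0$, $m\ge1$ and $(w^0,\tilde t^0)$. For $s=0,1,\dots$ do the following.
\begin{enumerate}
\item Set $w=u^0=w^s$ and $t^0=\tilde t^s$, and compute $F(w)$.
\item Draw $M$ geometric with mean $m$ (\emph{geometric loop}), or set $M=m\in\mathbb N$ (\emph{fixed loop}).
\item For $k=0,\dots,M-1$, draw an independent batch $\cS_k$ and set
\begin{align*}
z^k&=J_{\alpha T}(u^k+\alpha t^k),\qquad t^{k+1}=t^k+(u^k-z^k)/\alpha,\\
u^{k+1}&=J_{\alpha F_{\cS_k}}\bigl(z^k-\alpha t^{k+1}+\alpha\Delta_{\cS_k}(w)\bigr).
\end{align*}
\item Set $(w^{s+1},\tilde t^{s+1})=(u^M,t^M)$.
\end{enumerate}
\end{alg}

The regularizers enter only through $J_{\alpha T}=(\operatorname{prox}_{\alpha\varphi},\operatorname{prox}_{\alpha\psi})$. If $T=0$ and $\tilde t^0=0$, the inner step reduces to
\begin{equation}\label{joint}
u^{k+1}=u^k-\alpha\bigl[F_{\cS_k}(u^{k+1})-\Delta_{\cS_k}(w)\bigr].
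\end{equation}
With a geometric loop, \eqref{joint} is L-SVRP \cite{SCR}. Without regularizers and constraints, the method of \cite{ZWD} uses a fixed loop and the \emph{alternating update}
\begin{equation}\label{alt}
\begin{aligned}
y^{k+1}&=y^k-\alpha\bigl[F_{\cS_k}(x^k,y^{k+1})-\Delta_{\cS_k}(w)\bigr]_y,\\
x^{k+1}&=x^k-\alpha\bigl[F_{\cS_k}(x^{k+1},y^{k+1})-\Delta_{\cS_k}(w)\bigr]_x,
\end{aligned}
\end{equation}
where the subscripts select a block.

\section{Controlling the Variance of the Update}\label{sec:step}

In this section and the next we normalize the problem. Algorithm \ref{alg} is unchanged if we translate $z^*$ to the origin, subtract $F_i(z^*)$ from $F_i$, and subtract $t^*$ from $T$ and from every $t^k$. So we may assume that
\[
z^*=t^*=0,\qquad F_i(0)=0,\qquad 0\in T(0).
\]
Define $V(z)=\E\|\Delta_\cS(z)\|^2$. By \eqref{delta}, the function $\sqrt V$ is $\delta$-Lipschitz, and $V(z)\le\delta^2\|z\|^2$.

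We condition on the start of an outer iteration and let the inner loop run forever, independently of $M$. Write $\E_k$ and $\Var_k$ for moments conditional on $\cS_0,\dots,\cS_{k-1}$, and put $|X|_k=(\E_k\|X\|^2)^{1/2}$. Set
\[
v^k=u^k+\alpha t^k=z^k+\alpha t^{k+1},\qquad d^k=v^{k+1}-v^k,\qquad\bar d^k=\E_kd^k .
\]
Then $t^{k+1}\in T(z^k)$, neither $z^k$ nor $t^{k+1}$ depends on $\cS_k$, and
\begin{equation}\label{d}
d^k=u^{k+1}-z^k=-\alpha\bigl[F_{\cS_k}(u^{k+1})+t^{k+1}-\Delta_{\cS_k}(w)\bigr].
\end{equation}

\begin{lem}\label{lem:step}
Let Assumption \ref{ass} hold, let $\alpha L\le1/2$, and put $\beta=8\alpha^3L\delta^2$. Then
\begin{equation}\label{vard}
\Var_kd^k\le4\alpha^2\delta^2|u^{k+1}-w|_k^2
\end{equation}
and
\begin{multline}\label{step}
\E_k\bigl[\|v^{k+1}\|^2+\alpha^2V(u^{k+1})+2\gamma\|u^{k+1}\|^2\bigr]+\|\bar d^k\|^2\\
\le\|v^k\|^2+\alpha^2V(w)+\beta\,|u^{k+1}|_k\,|u^{k+1}-w|_k .
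\end{multline}
\end{lem}

\begin{proof}
Write $u,t,z,d,\cS$ for $u^{k+1},t^{k+1},z^k,d^k,\cS_k$, and let $\Delta=\Delta_\cS(w)$. Since $v^{k+1}=u+\alpha t$, both forms of \eqref{d} give
\begin{align*}
\|v^{k+1}\|^2-\|v^k\|^2&=2\langle d,u\rangle+2\alpha\langle u-z,t\rangle-\|d\|^2\\
&=-2\alpha\langle F_\cS(u),u\rangle-2\alpha\langle t,z\rangle+2\alpha\langle\Delta,z\rangle
+\alpha^2\|\Delta\|^2-\|d-\alpha\Delta\|^2 .
\end{align*}
We have $\langle F_\cS(u),u\rangle\ge\mu\|u\|^2$, $\langle t,z\rangle\ge0$ and $\E_k\Delta=0$. Moreover, $d-\alpha\Delta=-\alpha(F_\cS(u)+t)$ has conditional mean $\bar d^k$. Hence
\begin{equation}\label{energy}
\E_k\bigl[\|v^{k+1}\|^2+2\gamma\|u\|^2\bigr]+\|\bar d^k\|^2
\le\|v^k\|^2+\alpha^2V(w)-\alpha^2\Var_kF_\cS(u).
\end{equation}

It remains to bound the last variance from below, although $u$ depends on $\cS$. Let $\hat u=J_{\alpha F}(z-\alpha t)$ be the full-batch step. For every $\cS$ it also satisfies $\hat u=J_{\alpha F_\cS}(z-\alpha t+\alpha\Delta_\cS(\hat u))$. Nonexpansiveness and \eqref{delta} give
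\[
\epsilon:=|u-\hat u|_k\le\alpha\delta\|\hat u-w\|\le\alpha\delta\bigl(|u-w|_k+\epsilon\bigr).
\]
Thus $\epsilon\le2\alpha\delta|u-w|_k$. Since $\Var_kd=\Var_ku\le\epsilon^2$, this proves \eqref{vard}. By the triangle inequality in $L^2$,
\[
\bigl(\Var_kF_\cS(u)\bigr)^{1/2}\ge V(\hat u)^{1/2}-L\epsilon\ge\bigl(\E_kV(u)\bigr)^{1/2}-2L\epsilon .
\]
For nonnegative numbers, $r\ge r'-r''$ implies $r^2\ge r'^2-2r'r''$. As $\E_kV(u)\le\delta^2|u|_k^2$, we obtain
\[
\Var_kF_\cS(u)\ge\E_kV(u)-8\alpha L\delta^2|u|_k\,|u-w|_k .
\]
Substituting this into \eqref{energy} proves \eqref{step}.
\end{proof}

By \eqref{energy}, the second moments of $v^k$, $u^k$ and $\bar d^k$ grow at most linearly in $k$. This justifies the uses of \eqref{geom} in the next section.

\section{Convergence Analysis}\label{sec:conv}

The term $V(u^{k+1})$ in \eqref{step} pays for the variance in the next outer iteration. The geometric loop makes this cancellation exact.

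\begin{thm}\label{thm:upper}
Let Assumption \ref{ass} and \eqref{delta} hold, and run Algorithm \ref{alg} with a geometric loop. Suppose that $\alpha L\le1/2$ and
\begin{equation}\label{range}
\alpha\le\max\Bigl\{\frac14\Bigl(\frac{\mu}{L\delta^2}\Bigr)^{1/2},\
\frac1{11}\Bigl(\frac{\mu}{L^2\delta^4m^2}\Bigr)^{1/5}\Bigr\}.
\end{equation}
Put $\Lambda=1+\frac1{m\alpha\mu}+\frac{\alpha\delta^2}{\mu}$ and $\mathcal E_0=\|w^0-z^*\|^2+\alpha^2\|\tilde t^0-t^*\|^2$. Then, for all $s\ge0$,
\[
\E\|w^{s+1}-z^*\|^2\le(17+4m\alpha^2\delta^2)\Bigl(1-\frac1{10\Lambda}\Bigr)^s\mathcal E_0 .
\]
In particular, this holds whenever $\alpha L\le a_*/11$.
\end{thm}

\begin{proof}
Condition on the state $(w,t^0)$ at the start of an outer iteration. For a function of the state, a superscript $+$ denotes its value at $(u^M,t^M)$. Define
\begin{gather*}
U^2=\E\|u^M\|^2,\qquad W^2=\E\|u^M-w\|^2,\qquad D^2=\E\|\bar d^{M-1}\|^2,\\
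\Psi=\|w+\alpha t^0\|^2+m\alpha^2V(w),\qquad e=\|w-J_{\alpha T}(w+\alpha t^0)\| .
\end{gather*}
Take $k=M-1$ in \eqref{step}, take expectations and multiply by $m$. By \eqref{geom} and the Cauchy--Schwarz inequality,
\begin{equation}\label{epoch}
\E\Psi^+\le\Psi-m\bigl(2\gamma U^2+D^2-\beta UW\bigr).
\end{equation}
We now construct a function $\Phi\ge\Psi$ of the state such that
\begin{equation}\label{descent}
\E\Phi^+\le\Phi-m\bigl(\gamma U^2+\tfrac12D^2\bigr).
\end{equation}

\emph{Case 1: $\beta\le\gamma/2$.} This is the first bound in \eqref{range}. Since $W\le U+\|w\|$, we have $\beta UW\le\frac34\gamma U^2+\frac14\gamma\|w\|^2$. So \eqref{descent} holds with $\Phi=\Psi+\frac14m\gamma\|w\|^2$.

\emph{Case 2: $\beta>\gamma/2$.} Now the second bound in \eqref{range} holds. As $11^5>64\cdot2000$, it gives $\beta^2m^2\le\gamma/2000$. Hence $8(\alpha\delta)^3m^2\le\beta m^2\le10^{-3}$, and therefore
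\[
\eta^2:=4m\alpha^2\delta^2\le1/100 .
\]
We bound the displacement $W$ by the drift $D$. Since $\alpha t^{k+1}=(I-J_{\alpha T})v^k$,
\[
e^+=\|u^M-z^M\|=\alpha\|t^{M+1}-t^M\|\le\|d^{M-1}\| .
\]
Thus \eqref{vard} yields
\begin{equation}\label{eplus}
\E(e^+)^2\le D^2+\eta^2W^2/m .
\end{equation}
Let $n_k=\sum_{j<k}(d^j-\bar d^j)$ and $\ell_k=\sum_{j<k}\|\bar d^j\|$. The sequence $n_k$ is a martingale. So \eqref{geom} and \eqref{vard} give
\begin{align*}
\E\|n_M\|^2&=m\,\E\Var_{M-1}d^{M-1}\le\eta^2W^2,\\
\E\ell_M^2&=m\,\E(\ell_M^2-\ell_{M-1}^2)\le2m(\E\ell_M^2)^{1/2}D .
\end{align*}
Also $\|z^M-z^0\|\le\|v^M-v^0\|$, so that $\|u^M-w\|\le e^++\ell_M+\|n_M\|+e$. It follows that $W\le e+3mD+2\eta W$. Hence $W\le2e+6mD$ and
\begin{equation}\label{W}
W^2\le8e^2+72m^2D^2 .
\end{equation}
Young's inequality gives $m\beta UW\le m\gamma U^2+W^2/(8000m)$. Put $\Phi=\Psi+e^2/(4m)$. By \eqref{epoch} and \eqref{eplus},
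\[
\E\Phi^+\le\Psi-m\gamma U^2-\tfrac34mD^2+\Bigl(\frac1{2000}+\eta^2\Bigr)\frac{W^2}{4m}.
\]
The factor in parentheses is at most $1/72$. By \eqref{W}, the last term is at most $e^2/(36m)+mD^2/4$. This proves \eqref{descent}.

\emph{Contraction.} By \eqref{d}, $\alpha t^{k+1}=-\bar d^k-\alpha\E_kF_{\cS_k}(u^{k+1})$. Hence $(\E\|v^M\|^2)^{1/2}\le\frac32U+D$. Since $J_{\alpha T}(0)=0$, we also have $e^+\le\|u^M\|+\|v^M\|$. In both cases, therefore,
\[
\E\Phi^+\le\bigl(9+m\alpha^2\delta^2+\tfrac14m\gamma\bigr)U^2+3D^2
\le9\Lambda m\bigl(\gamma U^2+\tfrac12D^2\bigr).
\]
Together with \eqref{descent}, this gives
\begin{equation}\label{qlinear}
\E\Phi^+\le\frac{9\Lambda}{9\Lambda+1}\,\Phi\le\Bigl(1-\frac1{10\Lambda}\Bigr)\Phi .
\end{equation}

Finally, $\E\|v^M\|^2\le\Phi$, and so $\E\|v^{M-1}\|^2\le\Phi$ by \eqref{geom}. Since $\|u^M\|\le\|v^M\|+\|v^{M-1}\|$, we get $U^2\le4\Phi$. By \eqref{descent}, also $U^2\le\Phi/(m\gamma)$. The initial value of $\Phi$ is at most $(4+m\alpha^2\delta^2+\frac14m\gamma)\mathcal E_0$. Iterating \eqref{qlinear} and multiplying by $\min\{4,1/(m\gamma)\}$ proves the theorem.
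\end{proof}

\section{Sharpness of the Step Size}\label{sec:sharp}

In this section and the next, $b=1$, $N\ge3$, $\varphi=\psi=0$, $\tilde t^0=0$ and $\kappa\ge1000$. We take $\delta=L$, so that
\[
\Lambda=1+\frac{\kappa}{am}+a\kappa .
\]

\begin{defn}
For a given variant of the method, let $\rho(\alpha,m)$ be the supremum of
\[
\limsup_{s\to\infty}\bigl(\E\|w^s-z^*\|^2\bigr)^{1/s}
\]
over all starting points and all such problems with parameters $N,\mu,L$. The \emph{complexity} of the variant is
\[
\mathcal C=\inf\Bigl\{\frac{N+m}{1-\rho(\alpha,m)}:\ \rho(\alpha,m)<1\Bigr\}.
\]
\end{defn}

An outer iteration uses on average $\Theta(N+m)$ component gradients and resolvents. So $\mathcal C$ measures the work needed to reduce the error by a constant factor under the best tuning.

Our examples are the instances \eqref{regression} with $K_j=-\Omega_j/\alpha$, where $\Omega_j$ is real and symmetric. Identifying $(x,y)$ with $x+\ii y$, we have
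\begin{equation}\label{complex}
\alpha F_j(z)=(\gamma I+\ii\Omega_j)z,\qquad z^*=0 .
\end{equation}
They belong to the class whenever $\|\Omega_j\|\le a/2$.

In this section the $\Omega_j=\omega_j$ are scalars with mean $\omega$. Put
\[
R_j=\frac1{1+\gamma+\ii\omega_j},\qquad r=r_1+\ii r_2=\E R_j,\qquad r_0=\E|R_j|^2 ,
\]
and note that $r_1=(1+\gamma)r_0$. If $j_k$ is the index drawn at step $k$, then \eqref{joint} becomes
\begin{equation}\label{scalar}
u^k=\bigl(1-(\gamma+\ii\omega)e_k\bigr)w,\qquad e_0=0,\qquad e_{k+1}=R_{j_k}(1+e_k).
\end{equation}
The multipliers of different outer iterations are independent. Hence
\[
\rho\ge\rho_0:=\E|1-(\gamma+\ii\omega)e_M|^2 .
\]
Let $\ell=\lfloor N/3\rfloor$, so that $1/5\le\ell/N\le1/3$. Let $\xi_j$ equal $2$ for $\ell$ indices, $-1$ for $2\ell$ indices, and $0$ for the others. Then
\[
\E\xi_j=0,\qquad \xi_*:=\E\xi_j^2=\E\xi_j^3\in[6/5,2].
\]

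\begin{lem}\label{lem:general}
Consider \eqref{joint} with either loop. If $a\ge1000$, then $\rho>1$. If $a\le1000$, then $1-\rho\lesssim1/\Lambda$.
\end{lem}

\begin{proof}
By \eqref{scalar}, $\E e_k=r+\dots+r^k$.

Let $a\ge1000$. Take $\omega_j=a/2$ for $\ell$ indices and $\omega_j=0$ for the others. Then $\omega\ge a/10$, $|r|\le9/10$ and $r_0\ge\frac23(1+\gamma)^{-2}$. For every $k\ge1$,
\[
\E|e_k|^2\ge r_0|1+\E e_{k-1}|^2=r_0\Bigl|\frac{1-r^k}{1-r}\Bigr|^2\ge\frac{r_0}{19^2}.
\]
Hence $\sqrt{\rho_0}\ge\frac{a}{240(1+\gamma)}-1$. This exceeds $1$, because $a/(1+\gamma)=(a^{-1}+\kappa^{-1})^{-1}\ge500$.

Let $a\le1000$, and take $\omega_j=a\xi_j/4$, so that $\omega=0$. Since $|R_j-R_l|\ge|\omega_j-\omega_l|/(1+a)^2$, we have $2(1-|r|)\ge\Var R_j\gtrsim a^2$. Therefore
\[
1-\rho_0\le2\gamma|\E e_M|\le2\gamma\min\{m,(1-|r|)^{-1}\}\lesssim\min\{am/\kappa,\,1/(a\kappa)\}.
\]
Together with $1-\rho_0\le1$, this proves the claim.
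\end{proof}

The next theorem shows that the third-order term in \eqref{step} cannot be removed. In the example it comes from the third moment of the couplings.

\begin{thm}\label{thm:lower}
Consider \eqref{joint} with a geometric loop. If $\alpha L\ge Ca_*$, then $\rho>1$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:general} we may assume that $a\le1000$. From \eqref{scalar} and \eqref{geom},
\[
\E e_M=r(1+q\E e_M),\qquad
\E|e_M|^2=r_0\bigl(1+2q\re\E e_M+q\E|e_M|^2\bigr).
\]
Solving these equations gives
\[
\E e_M=\frac{r-q|r|^2}{|1-qr|^2},\qquad
\E|e_M|^2=\frac{Q}{|1-qr|^2},\qquad
Q:=r_0\,\frac{1-q^2|r|^2}{1-qr_0}\ge0 .
\]
Consequently,
\begin{equation}\label{exact}
|1-qr|^2(\rho_0-1)=2\omega r_2-2\gamma(r_1-q|r|^2)+(\gamma^2+\omega^2)Q .
\end{equation}

Let $\theta\in(0,1)$ be a small absolute constant, to be fixed below. The implied constants do not depend on it. Choose
\[
\sigma=\frac{\theta a}{1000},\qquad\nu=p+\sigma^2,\qquad
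\omega=\theta\min\Bigl\{\nu,\frac{\sigma^3}{\nu}\Bigr\},\qquad
\omega_j=\omega+\sigma\xi_j .
\]
Then $\sigma\le\theta$, $\omega^2\le\sigma^3$ and $|\omega_j|\le3\sigma\le a/2$. The hypothesis $a\ge Ca_*$ says that $\gamma\le\min\{a^3/C^2,\,a^6m^2/C^5\}$. Also $\sigma^6/\nu^2\ge\frac14\min\{\sigma^6m^2,\sigma^2\}$. So, if $C$ is large in terms of $\theta$,
\begin{equation}\label{gamma}
\gamma\le\theta^2\min\{\sigma^3,\sigma^6/\nu^2\}=\theta\omega\sigma^3/\nu .
\end{equation}

Expand $|R_j|^2=[(1+\gamma)^2+\omega_j^2]^{-1}$ and $\operatorname{Im}R_j=-\omega_j|R_j|^2$, using $\gamma\le\sigma^3$. This gives
\[
r_0=1-\xi_*\sigma^2+O(\sigma^3),\qquad
r_2=-\omega+\xi_*\sigma^3+O(\omega\sigma^2+\sigma^5).
\]
For small $\theta$ it follows that $1-qr_0\asymp\nu$, $r_2=O(\nu)$ and $r_1-q|r|^2=O(\nu)$. Since $r_1=(1+\gamma)r_0$, we have $|r|^2=r_0^2+O(\nu^2+\gamma)$. Hence
\[
Q=r_0(1+qr_0)+O(\nu+\gamma/\nu)=2+O(\nu+\gamma/\nu).
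\]
Insert these estimates into \eqref{exact}, discard $\gamma^2Q\ge0$, and use $\omega\le\nu$. The terms $-2\omega^2$ and $2\omega^2$ cancel, leaving
\[
|1-qr|^2(\rho_0-1)\ge2\xi_*\omega\sigma^3-O(\omega^2\nu+\omega\sigma^5+\gamma\nu).
\]
By the choice of $\omega$ and $\sigma$ and by \eqref{gamma}, each of the three error terms is at most $\theta\omega\sigma^3$. So $\rho_0>1$ for small $\theta$.
\end{proof}

\begin{cor}\label{cor:cost}
For \eqref{joint} with a geometric loop,
\[
\mathcal C\asymp N+\sqrt N\kappa+\min\{\kappa^{3/2},N^{2/5}\kappa^{6/5}\}.
\]
This order is attained by $m=N$ and $\alpha L=\frac1{11}\min\{N^{-1/2},a_*\}$. With these parameters, the upper bound also holds for Algorithm \ref{alg} with arbitrary $\varphi,\psi$.
\end{cor}

\begin{proof}
For $m=N$ we have $(N+m)\Lambda=2(N+\kappa/a+Na\kappa)$. So Theorem \ref{thm:upper} gives the upper bounds.

Conversely, let $\rho<1$. Lemma \ref{lem:general} gives $(N+m)/(1-\rho)\gtrsim(N+m)\Lambda$, and
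\[
(N+m)\Lambda\ge N+\kappa/a+Na\kappa\ge N+2\sqrt N\kappa .
\]
Theorem \ref{thm:lower} gives $a<Ca_*$. Therefore
\[
(N+m)\Lambda\ge\frac{(N+m)\kappa}{am}\gtrsim\min\{\kappa^{3/2},\,(N+m)m^{-3/5}\kappa^{6/5}\}.
\]
It remains to note that $N+m\ge N^{2/5}m^{3/5}$.
\end{proof}

\section{Fixed Inner Loops and Alternating Updates}\label{sec:variants}

Let $\zeta_j$ take each of the values $1$ and $-1$ on $\lfloor N/2\rfloor$ indices, and the value $0$ on a remaining index if there is one. Then $\E\zeta_j=0$ and $\E\zeta_j^2\in[2/3,1]$.

\subsection{Fixed inner loops}
A fixed loop can resonate with the rotation of the game. The reference point is then always taken at the same phase, and the cancellation behind \eqref{epoch} fails.

\begin{thm}\label{thm:fixed}
Consider \eqref{joint} with a fixed loop. If $a\ge C/\kappa$ and $C\le am\le\kappa/C$, then $\rho>1$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:general} we may assume that $a\le1000$, so that $m\ge C/1000\ge4$. We work in $\mathbb C^2$ and write $u^\dagger$ for the conjugate transpose. Set
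\[
\Omega=\frac{2\pi}m\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad
H=\begin{pmatrix}-1&1\\1&2\end{pmatrix},\qquad
P=\begin{pmatrix}22&2\\2&21\end{pmatrix}.
\]
In \eqref{complex} take $\Omega_j=\Omega+\sigma\zeta_jH$. Put $\nu=\sigma^2\E\zeta_j^2$, and choose $\sigma$ so that
\[
\epsilon:=m\nu=\min\{\theta,a^2m/300\},
\]
where $\theta\in(0,1)$ is a small absolute constant. Then $\sigma\le1$ and $\|\Omega_j\|\le a/2$. Put $\eta=\gamma+m^{-2}$ and $U=e^{-\ii\Omega}$. Note that $U^m=I$. By homogeneity, let $\|w\|=1$.

\emph{One step.} Let $G=\gamma I+\ii\Omega$, $\Xi=\ii\sigma\zeta_{j_k}H$, $R=(I+G+\Xi)^{-1}$ and $R_0=(I+G)^{-1}$. Both resolvents have norm at most $1$, and $\|G\|=O(1/m)$ because $\gamma m\le1$. The update is
\[
u^{k+1}=w+R(u^k-w-Gw)=R_0u^k+(R-R_0)(u^k-w-Gw).
\]
The first form gives $\|u^k-w\|\le k\|G\|=O(1)$ for $k\le m$. In the second form we use
\[
R_0=U+O(\eta),\qquad R-R_0=-R_0\Xi R_0+R_0\Xi R_0\Xi R_0+O(\sigma^3).
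\]
We have $\E_k\Xi=0$, $\sigma/m\le\sigma^2+\eta$ and $\sigma^2/m\le\sigma^3+\eta$. So $n_k:=u^{k+1}-Uu^k$ satisfies
\begin{equation}\label{noise}
n_k=-\Xi(u^k-w)+O(\eta+\sigma^2),\qquad
\E_kn_k=-\nu H^2(u^k-w)+O(\eta+\sigma^3).
\end{equation}
Let $P_k=U^kPU^{-k}$ and $h_k=(u^k)^\dagger P_ku^k$. Then
\[
h_{k+1}-h_k=2\re\bigl[(u^k)^\dagger P_kU^{-1}n_k\bigr]+n_k^\dagger P_{k+1}n_k .
\]
Since $U=I+O(1/m)$, \eqref{noise} gives $\E_kh_{k+1}-h_k=\nu Q_k(u^k)+O(\eta+\sigma^3)$, where
\[
Q_k(u)=(u-w)^\dagger HP_kH(u-w)-2\re\bigl[u^\dagger P_kH^2(u-w)\bigr].
\]

\emph{One loop.} Split $U^{-k}u^k-w=\sum_{l<k}U^{-l-1}n_l$ into its martingale part and its drift. By \eqref{noise}, $\E\|u^k-U^kw\|=O(\sqrt\epsilon+m\eta)$ for $k\le m$. The functions $Q_k$ are uniformly Lipschitz on bounded sets, and $m\sigma^3=O(\epsilon^{3/2})$. Therefore
\begin{equation}\label{loop}
\E h_m-h_0=\frac\epsilon m\sum_{k=0}^{m-1}Q_k(U^kw)+O(\epsilon^{3/2}+m\eta).
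\end{equation}

\emph{The average.} Direct multiplication gives $U^{-k}H(U^k-I)=\sum_{l=-1}^2e^{2\pi\ii kl/m}\Gamma_l$, with
\[
\Gamma_{-1}=\begin{pmatrix}0&1\\0&0\end{pmatrix},\
\Gamma_0=\begin{pmatrix}-1&0\\0&2\end{pmatrix},\
\Gamma_1=\begin{pmatrix}1&-1\\1&0\end{pmatrix},\
\Gamma_2=\begin{pmatrix}0&0\\-1&-2\end{pmatrix}.
\]
The four exponentials are orthogonal because $m\ge4$. The average of $U^{-k}H^2(U^k-I)$ over $k$ is $D=\diag(2,5)$. Hence the average of $Q_k(U^kw)$ is the Hermitian form in $w$ with matrix
\[
\sum_l\Gamma_l^\top P\Gamma_l-(PD+DP)
=\begin{pmatrix}90&14\\14&212\end{pmatrix}-\begin{pmatrix}88&14\\14&210\end{pmatrix}=2I .
\]

The hypotheses give $m\eta=am/\kappa+1/m\lesssim\min\{1,a^2m\}/C$. Choose first $\theta$ small and then $C$ large, so that the error in \eqref{loop} is at most $\epsilon$. Since $P_m=P$ and $0\prec P\preceq24I$,
\[
\E\bigl[(u^m)^\dagger Pu^m\bigr]\ge(1+\epsilon/24)\,w^\dagger Pw .
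\]
This holds for every $w$, so $\rho\ge1+\epsilon/24$.
\end{proof}

\subsection{Alternating updates}

\begin{thm}\label{thm:alt}
Consider \eqref{alt} with either loop. If $a\ge C\max\{1/\kappa,1/m\}$, then $\rho>1$.
\end{thm}

\begin{proof}
Take scalar components \eqref{regression}, and write $w=(\tilde x,\tilde y)$. Let $\omega$ be the mean of $\alpha K_j$, and let $\omega+\xi$ be its sampled value. One step is
\begin{equation}\label{altscalar}
(1+\gamma)y^+=y+\omega x+\xi(x-\tilde x),\qquad
(1+\gamma)x^+=x-\omega y^+-\xi(y^+-\tilde y).
\end{equation}
If $a>8$, take $\xi=0$ and $\omega=a/2>2+\gamma$. The characteristic polynomial of \eqref{altscalar} has the value $[(2+\gamma)^2-\omega^2]/(1+\gamma)^2<0$ at $-1$. So there is an eigenvalue below $-1$, and $\rho>1$.

Let $a\le8$. Take $\omega=\theta a/8$ and $\xi=\omega\zeta_j$, where $\theta\le1/100$ is a small absolute constant. Put $\nu=\E\xi^2\in[\frac23\omega^2,\omega^2]$. If $C$ is large in terms of $\theta$, then $\gamma\le\theta\nu$ and $\omega m\ge100$. Let $\|w\|=1$, and set
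\[
X=x-\tilde x,\qquad Y=y-\tilde y,\qquad Z^2=1+\|z\|^2,\qquad H(z)=x^2+y^2+\omega xy .
\]
The point $z_0=(x-\omega y-\omega^2x,\,y+\omega x)$ satisfies $H(z_0)=H(z)$. By \eqref{altscalar},
\[
z^+=z_0+\xi\,\bigl(-Y-\omega(x+X),\,X\bigr)-\xi^2(X,0)+O(\gamma Z).
\]
Put $g(z)=x(y-2\tilde y)$. Using $\E\xi=0$ and $|\xi|\le\omega$, we find
\begin{align*}
\E H(z^+)-H(z)&=\nu(X^2+Y^2-2xX)+O(\theta\nu Z^2)\\
&=\nu(1+y^2-x^2-2y\tilde y)+O(\theta\nu Z^2),\\
\E g(z^+)-g(z)&=\omega(x^2-y^2+2y\tilde y)+O(\omega^2Z^2).
\end{align*}
So $\hat H=H+(\nu/\omega)g$ has expected increment $\nu+O(\theta\nu Z^2)$. Moreover,
\begin{equation}\label{compare}
|\hat H-H|\le2(\nu/\omega)Z^2,\qquad Z^2\le2\hat H+2,\qquad Z^2\le2H+1 .
\end{equation}
Let $h_k=\E\hat H(x^k,y^k)$. For small $\theta$ we get $h_{k+1}\ge h_k+\nu-\frac\nu8(h_k+1)$, that is, $7-h_{k+1}\le(1-\frac\nu8)(7-h_k)$. Since $h_0\le2$,
\[
h_k\ge h_0+5(1-e^{-\nu k/8})\ge h_0+\tfrac12\min\{\nu k,1\}.
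\]
For both loops $\Pr[M\ge m/2]\ge1/2$. Hence $\E h_M\ge h_0+\frac18\min\{\nu m,1\}$. By \eqref{compare} and $H(w)\le3/2$,
\[
(1+4\nu/\omega)\bigl(\E H(x^M,y^M)-H(w)\bigr)\ge\tfrac18\min\{\nu m,1\}-12\nu/\omega .
\]
The right side is positive, because $\omega m\ge100$ and $\nu/\omega\le1/100$. It does not depend on the unit vector $w$, and $H$ is positive definite. By homogeneity, $\rho>1$.
\end{proof}

\begin{cor}\label{cor:variants}
For \eqref{joint} with a fixed loop, and for \eqref{alt} with either loop,
\[
\mathcal C\gtrsim N+\min\{\kappa^2,N\kappa\}.
\]
If $\kappa\le N$, then \eqref{joint} has complexity $\asymp N+\kappa^2$ with a fixed loop and $\asymp N+\sqrt N\kappa$ with a geometric loop.
\end{cor}

\begin{proof}
Let $\rho<1$. For \eqref{joint} with a fixed loop, Lemma \ref{lem:general} gives
\[
\frac{N+m}{1-\rho}\gtrsim N+\frac\kappa a+\frac{N\kappa}{am}+am\kappa .
\]
By Theorem \ref{thm:fixed}, one of $a<C/\kappa$, $am<C$ and $am>\kappa/C$ holds. Each of them gives the lower bound.

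For \eqref{alt}, the instance $K_j=0$ shows that $1-\rho\le\min\{1,2\gamma m\}$. So the same display holds without its last term. Theorem \ref{thm:alt} gives $a<C/\kappa$ or $am<C$, and the lower bound follows.

Finally, consider \eqref{joint} with a fixed loop, $a=1/(2\kappa)$ and $m=\lceil\kappa^2\rceil$. In the normalization of Section \ref{sec:step}, \eqref{energy} gives $(1+2\gamma)\E\|u^{k+1}\|^2\le\E\|u^k\|^2+a^2\|w\|^2$. Hence $\rho\le(1+2\gamma)^{-m}+a^2/(2\gamma)\le3/4$, and $\mathcal C\lesssim N+\kappa^2$. The geometric case is Corollary \ref{cor:cost}.
\end{proof}

\begin{rem}
The convergence theorem in \cite[Section 5]{ZWD} allows a step size that does not depend on $\mu$. This is not possible, even for $m=1$ and $A=B=0$, $c=0$. Fix any $\alpha>0$, and take $\xi=\omega\zeta_j$ with $\omega=\min\{a/4,1\}$. For $m=1$ and $\gamma=0$, \eqref{altscalar} gives $\E H(z^+)=H(z)+\nu\omega^2x^2$ exactly. The linear forms $x$ and $\E x^+=x-\omega y-\omega^2x$ are independent. So two steps increase $\E H$ by a uniform factor greater than $1$. By continuity this persists for all small $\mu>0$.
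\end{rem}

\section{Coupling Linear Equations}\label{sec:coupling}

We return to \eqref{problem} with $\varphi=\psi=0$ and $[A\ B]$ of full row rank. A \emph{KKT pair} is a feasible $z$ together with a multiplier $\lambda$ such that $\nabla f(z)+[A\ B]^\top\lambda=0$. Let $\Pi$ be the orthogonal projector onto $\ker[A\ B]$, and put
\[
\Sigma=\diag(I,-I),\qquad\chi=\|(I-\Pi)\Sigma\Pi\|\in[0,1],\qquad\hat F_i=\Pi\Sigma\Pi\,\nabla f_i .
\]
The number $\chi$ vanishes exactly when the feasible set is a product of an $x$-set and a $y$-set. We regard the feasible set as a Euclidean space and the $\hat F_i$ as operators on it.

\begin{prop}\label{prop:coupling}
If $\kappa\chi<1$, then there is a unique KKT pair $(z^*,\lambda^*)$. Theorem \ref{thm:upper} applies to the operators $\hat F_i$, with $T=0$ and with $\mu-\chi L$ in place of $\mu$. The multipliers
\[
\lambda^s=-(AA^\top+BB^\top)^{-1}[A\ B]\nabla f(w^s)
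\]
converge to $\lambda^*$ at the same rate. For every $\kappa\ge1$ there is a problem with $\kappa\chi=1$ that has no KKT pair.
\end{prop}

\begin{proof}
Since $\nabla f_i=\Sigma F_i$, the $\hat F_i$ are $L$-Lipschitz and satisfy \eqref{delta}. For feasible $z,z'$ and $v=z-z'$,
\[
\langle\hat F_i(z)-\hat F_i(z'),v\rangle
=\langle F_i(z)-F_i(z'),\,v-\Sigma(I-\Pi)\Sigma v\rangle\ge(\mu-\chi L)\|v\|^2 .
\]
So Assumption \ref{ass} holds. Also $\|\Pi\Sigma v\|^2\ge(1-\chi^2)\|v\|^2$, so $\Pi\Sigma$ is injective on $\ker[A\ B]$. The unique zero of $\frac1N\sum_i\hat F_i$ is therefore the unique feasible point with $\Pi\nabla f=0$. By full row rank it has a unique multiplier. The formula for $\lambda^s$ is Lipschitz in $w^s$ and gives $\lambda^*$ at $z^*$.

For the last claim, choose $\vartheta\in(0,\pi/4]$ with $\sin2\vartheta=1/\kappa$. Take the scalar equation $x\sin\vartheta=y\cos\vartheta$, for which $\chi=\sin2\vartheta$, and
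\[
f_i(x,y)=\frac\mu2(x^2-y^2)-L\cos(2\vartheta)\,xy+x .
\]
The gradient of $f_i$ is $L$-Lipschitz. On the feasible line the quadratic part vanishes, so $f$ is linear and nonconstant there. Hence no KKT pair exists.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} A. Alacaoglu and Y. Malitsky, \emph{Stochastic variance reduction for variational inequality methods}, COLT 2022; arXiv:2102.08352.

\bibitem{BB} P. Balamurugan and F. Bach, \emph{Stochastic variance reduction methods for saddle-point problems}, NIPS 2016; arXiv:1605.06398.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BE} O. Bousquet and A. Elisseeff, \emph{Stability and generalization}, J. Mach. Learn. Res. \textbf{2} (2002), 499--526.

\bibitem{DWZ} Y.-H. Dai, J. Wang and L. Zhang, \emph{Optimality conditions and numerical algorithms for a class of linearly constrained minimax optimization problems}, SIAM J. Optim. \textbf{34} (2024).

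\bibitem{Defazio} A. Defazio, \emph{A simple practical accelerated method for finite sums}, NIPS 2016.

\bibitem{GR} E. Gasanov and P. Richt\'arik, \emph{Speeding up stochastic proximal optimization in the high Hessian dissimilarity setting}, arXiv:2412.13619.

\bibitem{KJ} A. Khaled and C. Jin, \emph{Faster federated optimization under second-order similarity}, ICLR 2023.

\bibitem{KHR} D. Kovalev, S. Horv\'ath and P. Richt\'arik, \emph{Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop}, ALT 2020.

\bibitem{LJ} L. Lei and M. I. Jordan, \emph{Less than a single pass: stochastically controlled stochastic gradient}, AISTATS 2017.

\bibitem{LM} P.-L. Lions and B. Mercier, \emph{Splitting algorithms for the sum of two nonlinear operators}, SIAM J. Numer. Anal. \textbf{16} (1979), 964--979.

\bibitem{Luo} L. Luo, C. Chen, Y. Li, G. Xie and Z. Zhang, \emph{A stochastic proximal point algorithm for saddle-point problems}, arXiv:1909.06946.

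\bibitem{MSU} A. Milzarek, F. Schaipp and M. Ulbrich, \emph{A semismooth Newton stochastic proximal point algorithm with variance reduction}, SIAM J. Optim. \textbf{34} (2024).

\bibitem{SCR} A. Sadiev, L. Condat and P. Richt\'arik, \emph{Stochastic proximal point methods for monotone inclusions under expected similarity}, arXiv:2405.14255.

\bibitem{TASV} C. Traor\'e, V. Apidopoulos, S. Salzo and S. Villa, \emph{Variance reduction techniques for stochastic proximal point algorithms}, arXiv:2308.09310.

\bibitem{THZ} I. Tsaknakis, M. Hong and S. Zhang, \emph{Minimax problems with coupled linear constraints: computational complexity and duality}, SIAM J. Optim. \textbf{33} (2023); arXiv:2110.11210.

\bibitem{ZWD} K. Zhu, J. Wang and Y.-H. Dai, \emph{A stochastic implicit proximal point algorithm for solving linearly constrained stochastic minimax problems}, arXiv:2605.23488.

\end{thebibliography}
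\end{document}
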